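# A Short Proof for the MMSE Design of Multiple Non-Regenerative MIMO Relaying Matrices With a Scaled Equalizer

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhao and Champagne found in closed form the relaying matrices that minimize the mean square error (MSE) of a multi-relay link under a weighted sum power constraint, when the equalizer is fixed up to a complex factor. This paper derives their theorem from one identity, which writes the MSE as a constant, plus a square, plus a multiple of the unused power. The optimal matrices, scaling factor and Lagrange multiplier are all read from this identity. The assumptions are those of the original theorem: positive definite source and relay noise covariances, nonnegative weights, and a nonzero denominator in the formula for the scaling factor. Zero weights and rank-deficient channels need no separate treatment. The identity also yields their theorem for per-relay constraints, provided that the linear term of the MSE and the equalized destination noise are nonzero.

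**Index Terms**—Completing the square, MIMO, MMSE, non-regenerative relay, power constraint, pseudo-inverse.

## I. INTRODUCTION

A non-regenerative multiple-input multiple-output (MIMO) relay multiplies its received signal by a matrix and forwards the result. When several relays work in parallel, their matrices must be designed together, although each acts on a local signal [2]. Zhao and Champagne [1] solved the minimum MSE (MMSE) version of this problem for an equalizer that is prescribed up to a complex factor. Their main result [1, Theorem 7] gives the relaying matrices, the factor, the Lagrange multiplier and two expressions for the minimum MSE under a weighted sum power constraint.

Their proof first solves the Karush-Kuhn-Tucker (KKT) conditions for every fixed factor, which involves a study of a singular linear system. It then separates the active and inactive regimes of the constraint and differentiates the optimal value. We know of no other proof of this multi-relay theorem.

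Related problems have shorter treatments. The receiver gain and the regularization by a noise-to-power ratio appear in the transmit Wiener filter [3], and a single-relay version is obtained from Lagrangian stationarity in [4]. The closest idea to ours is to take the product of the gain and the transmit variable as a new unknown [5]–[7]. In [7, Result 1], this solves a precoding problem with an equality constraint and an invertible regularized matrix. Similarly, [8] absorbs a power constraint into the noise term after proving that full power is used.

In this paper, we complete the square in that same product, but keep the unused power as a term of an exact identity. Two simplifications follow. Firstly, the identity holds for all designs, feasible or not, so it proves global optimality and displays the multiplier at once. Secondly, one chain of column space inclusions settles every question about singular matrices. The algebraic tools are classical, including the elimination step behind the Woodbury formula [9] (see [10] for singular matrices). The contribution is the short, complete proof, which uses no result from the references.

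Section II sets up the problem. Section III proves the main theorem, and Section IV treats per-relay constraints. Section V compares the proofs, and Section VI concludes.

We write $^T$, $^H$ and $^\dagger$ for the transpose, Hermitian transpose and Moore-Penrose inverse, and $\otimes$ for the Kronecker product. The operator $\mathrm{vec}$ stacks columns, and $\mathrm{col}$ stacks blocks vertically. Column and null spaces are $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$. For positive semidefinite $\mathbf A$, we put $\|\mathbf x\|_{\mathbf A}^2\triangleq\mathbf x^H\mathbf A\mathbf x$.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

The model is that of [1]. The source sends $\mathbf s\in\mathbb C^{N_S}$. Relay $k$, for $1\le k\le M$, receives $\mathbf x_k=\mathbf H_k\mathbf s+\mathbf v_k\in\mathbb C^{N_R}$ and transmits $\mathbf F_k\mathbf x_k$. The destination forms

$$
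\hat{\mathbf r}=c\,\mathbf Q\Big(\sum_{k=1}^M\mathbf G_k\mathbf F_k\mathbf x_k+\mathbf n\Big).\tag{1}
$$

The channels $\mathbf H_k,\mathbf G_k$ and the equalizer $\mathbf Q$ are given and may have any rank. The unknowns are the matrices $\mathbf F_k$ and the factor $c=\eta^{-1}e^{-j\phi}$, where $\eta>0$.

The vectors $\mathbf s,\mathbf v_1,\dots,\mathbf v_M,\mathbf n$ are independent with zero mean. The covariances $\mathbf R_s$ and $\mathbf R_{v_k}$ are positive definite, while $\mathbf R_n$ may be singular. The covariance of $\mathbf x_k$ is $\mathbf R_{x_k}=\mathbf H_k\mathbf R_s\mathbf H_k^H+\mathbf R_{v_k}$.

### B. Problem Formulation

Following [1], let $\mathbf f_k\triangleq\mathrm{vec}(\mathbf F_k\mathbf R_{x_k}^{1/2})$ and $\mathbf f\triangleq\mathrm{col}(\mathbf f_1,\dots,\mathbf f_M)$. Relay $k$ then transmits the power $\|\mathbf f_k\|^2$. Given weights $w_k\ge0$ and a budget $P_r>0$, the weighted sum power constraint is

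$$
\mathbf f^H\mathbf W\mathbf f\le P_r,\qquad \mathbf W\triangleq\mathrm{diag}(w_1\mathbf I,\dots,w_M\mathbf I).\tag{2}
$$

Given budgets $P_k>0$, the per-relay constraints are

$$
\|\mathbf f_k\|^2\le P_k,\qquad 1\le k\le M.\tag{3}
$$

To express the objective, define

$$
\begin{aligned}
\mathbf T_k&\triangleq(\mathbf H_k^H\mathbf R_{x_k}^{-1/2})^T\otimes(\mathbf Q\mathbf G_k)^H,\\
\mathbf S_k&\triangleq(\mathbf R_{x_k}^{-1/2}\mathbf R_{v_k}\mathbf R_{x_k}^{-1/2})^T\otimes(\mathbf Q\mathbf G_k)^H(\mathbf Q\mathbf G_k),
\end{aligned}\tag{4}
$$

and let $\mathbf T\triangleq\mathrm{col}(\mathbf T_1,\dots,\mathbf T_M)$ and $\mathbf S\triangleq\mathrm{diag}(\mathbf S_1,\dots,\mathbf S_M)$. Also put

$$
\mathbf R\triangleq\mathbf R_s^T\otimes\mathbf I_{N_S},\qquad \mathbf u\triangleq\mathrm{vec}(\mathbf I_{N_S}),\qquad \nu\triangleq\mathrm{tr}(\mathbf Q\mathbf R_n\mathbf Q^H).
$$

The rule $\mathrm{vec}(\mathbf{AXB})=(\mathbf B^T\otimes\mathbf A)\mathrm{vec}(\mathbf X)$ gives $\mathrm E\|\mathbf X\mathbf s\|^2=\|\mathrm{vec}(\mathbf X)\|_{\mathbf R}^2$ for square $\mathbf X$, as well as

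$$
\mathbf T^H\mathbf f=\mathrm{vec}\Big(\sum_k\mathbf Q\mathbf G_k\mathbf F_k\mathbf H_k\Big),\qquad
\mathbf f_k^H\mathbf S_k\mathbf f_k=\mathrm E\|\mathbf Q\mathbf G_k\mathbf F_k\mathbf v_k\|^2.
$$

By independence, the objective $\mathrm E\|\hat{\mathbf r}-\mathbf s\|^2$ is therefore

$$
\begin{aligned}
\mathrm{MSE}(\mathbf f,c)&=\|c\,\mathbf T^H\mathbf f-\mathbf u\|_{\mathbf R}^2+|c|^2(\mathbf f^H\mathbf S\mathbf f+\nu)\\
&=\mathrm{tr}(\mathbf R_s)-2\,\mathrm{Re}(c\,\mathbf b^H\mathbf f)+|c|^2(\mathbf f^H\mathbf\Phi\mathbf f+\nu),
\end{aligned}\tag{5}
$$

where $\mathbf\Phi\triangleq\mathbf T\mathbf R\mathbf T^H+\mathbf S$ and $\mathbf b\triangleq\mathbf T\mathbf R\mathbf u$.

## III. THE WEIGHTED SUM POWER CONSTRAINT

Subsections A and B contain the entire proof of the main theorem. Subsection C describes the set of all optimal designs.

### A. An Identity for the MSE

For numbers $\gamma_1,\dots,\gamma_M\ge0$, let $\mathbf\Gamma\triangleq\mathrm{diag}(\gamma_1\mathbf I,\dots,\gamma_M\mathbf I)$ and

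$$
\begin{gathered}
\mathbf\Psi\triangleq\mathbf\Phi+\mathbf\Gamma,\qquad \mathbf g\triangleq\mathbf\Psi^\dagger\mathbf b,\qquad m\triangleq\mathrm{tr}(\mathbf R_s)-\mathbf b^H\mathbf g,\\
\mathbf D\triangleq\mathbf S+\mathbf\Gamma,\qquad \mathbf\Sigma\triangleq\mathbf R^{-1}+\mathbf T^H\mathbf D^\dagger\mathbf T.
\end{gathered}\tag{6}
$$

The matrix $\mathbf\Sigma$ is positive definite because $\mathbf R$ is.

**Proposition 1:** For all $\mathbf f$ and $c$,

$$
\mathrm{MSE}(\mathbf f,c)=m+\|c\mathbf f-\mathbf g\|_{\mathbf\Psi}^2+|c|^2(\nu-\mathbf f^H\mathbf\Gamma\mathbf f).\tag{7}
$$

Moreover,

$$
\mathbf\Psi\mathbf g=\mathbf b,\qquad \mathbf g=\mathbf D^\dagger\mathbf T\mathbf\Sigma^{-1}\mathbf u,\qquad m=\mathbf u^H\mathbf\Sigma^{-1}\mathbf u.\tag{8}
$$

*Proof:* We first note that

$$
\mathcal R(\mathbf T)\subseteq\mathcal R(\mathbf S)\subseteq\mathcal R(\mathbf D)=\mathcal R(\mathbf\Psi).\tag{9}
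$$

Indeed, the first Kronecker factor of $\mathbf S_k$ is invertible, so $\mathcal R(\mathbf S_k)=\mathbb C^{N_R}\otimes\mathcal R((\mathbf Q\mathbf G_k)^H)\supseteq\mathcal R(\mathbf T_k)$. This gives the first inclusion. The rest follows from $\mathbf D=\mathbf S+\mathbf\Gamma$ and $\mathbf\Psi=\mathbf D+\mathbf T\mathbf R\mathbf T^H$, since column spaces add when positive semidefinite matrices are added.

By (9), $\mathbf b\in\mathcal R(\mathbf\Psi)$, and so $\mathbf\Psi\mathbf g=\mathbf b$. Hence

$$
\|c\mathbf f-\mathbf g\|_{\mathbf\Psi}^2=|c|^2\mathbf f^H(\mathbf\Phi+\mathbf\Gamma)\mathbf f-2\,\mathrm{Re}(c\,\mathbf b^H\mathbf f)+\mathbf b^H\mathbf g,
$$

and comparison with (5) gives (7).

Now put $\mathbf z\triangleq\mathbf R(\mathbf u-\mathbf T^H\mathbf g)$, so that $m=\mathbf u^H\mathbf z$. The equation $\mathbf\Psi\mathbf g=\mathbf b$ reads $\mathbf D\mathbf g=\mathbf T\mathbf z$. Since $\mathbf g\in\mathcal R(\mathbf\Psi)=\mathcal R(\mathbf D)$, we have $\mathbf g=\mathbf D^\dagger\mathbf T\mathbf z$. Thus $\mathbf u=\mathbf R^{-1}\mathbf z+\mathbf T^H\mathbf g=\mathbf\Sigma\mathbf z$, which proves (8). ∎

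### B. Optimal Solution

Choose $\mathbf\Gamma=\theta\mathbf W$ with $\theta\triangleq\nu/P_r$. Then $\mathbf g=(\mathbf\Phi+\theta\mathbf W)^\dagger\mathbf b$, and (7) becomes

$$
\boxed{\ \mathrm{MSE}(\mathbf f,c)=m+\|c\mathbf f-\mathbf g\|_{\mathbf\Psi}^2+\theta|c|^2\,(P_r-\mathbf f^H\mathbf W\mathbf f).\ }\tag{10}
$$

**Theorem 2 ([1, Theorem 7]):** Suppose that $\mathbf g^H\mathbf W\mathbf g>0$. For any $\phi\in[0,2\pi)$, let

$$
\eta_o=\sqrt{\frac{P_r}{\mathbf g^H\mathbf W\mathbf g}},\qquad c_o=\eta_o^{-1}e^{-j\phi},\qquad
\mathbf f^\star=\eta_oe^{j\phi}(\mathbf\Phi+\theta\mathbf W)^\dagger\mathbf b,\tag{11}
$$

so that $\eta_o$ is the unique positive scale for which $\mathbf f^{\star H}\mathbf W\mathbf f^\star=P_r$.

1) With the equalizer $c_o\mathbf Q$, the vector $\mathbf f^\star$ minimizes the MSE under (2). The unique optimal dual variable is $\lambda^\star=\theta\eta_o^{-2}$.

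2) The resulting MSE is

$$
m=\mathrm{tr}(\mathbf R_s)-\mathbf b^H(\mathbf\Phi+\theta\mathbf W)^\dagger\mathbf b=\mathrm{vec}(\mathbf I)^H\mathbf\Sigma^{-1}\mathrm{vec}(\mathbf I).\tag{12}
$$

No scaled equalizer $c\mathbf Q$, including $\mathbf Q$ itself, achieves a smaller MSE under (2).

*Proof:* Under (2), the last two terms of (10) are nonnegative for every $c$. Both vanish at $(\mathbf f^\star,c_o)$. This pair is therefore globally optimal with value $m$, and (12) follows from (6) and (8).

For the equalizer $c_o\mathbf Q$, (10) gives the Lagrangian as

$$
\begin{aligned}
L(\mathbf f,\lambda)&\triangleq\mathrm{MSE}(\mathbf f,c_o)+\lambda(\mathbf f^H\mathbf W\mathbf f-P_r)\\
&=m+\|c_o\mathbf f-\mathbf g\|_{\mathbf\Psi}^2+(\lambda-\lambda^\star)(\mathbf f^H\mathbf W\mathbf f-P_r).
\end{aligned}
$$

Thus $\inf_{\mathbf f}L(\mathbf f,\lambda^\star)=m$. If $\lambda\ne\lambda^\star$, then

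$$
L(t\mathbf f^\star,\lambda)-m=(t-1)^2\|\mathbf g\|_{\mathbf\Psi}^2+(\lambda-\lambda^\star)(t^2-1)P_r
$$

is negative for some real $t$ near $1$. Hence $\lambda^\star$ alone maximizes the dual function. ∎

The hypothesis $\mathbf g^H\mathbf W\mathbf g>0$ is implicit in [1], whose equation (30) divides by this number. When all weights are positive, it just says that $\mathbf b\ne\mathbf 0$. Also, because $\mathbf D$ is block-diagonal,

$$
\mathbf\Sigma=\mathbf R_s^{-T}\otimes\mathbf I+\sum_{k=1}^M\mathbf T_k^H(\mathbf S_k+\theta w_k\mathbf I)^\dagger\mathbf T_k.
$$

This is the matrix in [1, (26)] for the equalizer $c_o\mathbf Q$ and the multiplier $\lambda^\star$, since the factors $|c_o|^2$ cancel. The middle formula in (8) is the relay-by-relay form of the solution found in [1, Corollary 5].

### C. Remarks on the Solution Set

The equality case of (10) explains why $\mathbf f^\star$ is the preferred solution when there are several.

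**Corollary 3:** Under the hypothesis of Theorem 2:

1) Among the optimal vectors for $c_o\mathbf Q$, the vector $\mathbf f^\star$ uses the least power at every relay.

2) If $\nu>0$, the optimal pairs $(\mathbf f,c)$ are exactly those with $|c|=\eta_o^{-1}$ and $c\mathbf f-\mathbf g\in\mathcal N(\mathbf D)$.

*Proof:* By (9) and (10), a feasible pair attains $m$ exactly when

$$
c\mathbf f-\mathbf g\in\mathcal N(\mathbf D)\quad\text{and}\quad\theta(P_r-\mathbf f^H\mathbf W\mathbf f)=0.\tag{13}
$$

1) Let $\mathbf D_k$ be the $k$th diagonal block of $\mathbf D$. For $c=c_o$, (13) gives $\mathbf f_k-\mathbf f_k^\star\in\mathcal N(\mathbf D_k)$, whereas $\mathbf f_k^\star\in\mathcal R(\mathbf D_k)$. Therefore $\|\mathbf f_k\|^2=\|\mathbf f_k^\star\|^2+\|\mathbf f_k-\mathbf f_k^\star\|^2$.

2) If $\theta>0$, then $\mathcal N(\mathbf D)\subseteq\mathcal N(\mathbf W)$. The first condition in (13) thus implies $|c|^2\mathbf f^H\mathbf W\mathbf f=\mathbf g^H\mathbf W\mathbf g$. Given this, the second condition, which also ensures feasibility, is equivalent to $|c|^2P_r=\mathbf g^H\mathbf W\mathbf g$. ∎

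The identity also settles the excluded case $\mathbf g^H\mathbf W\mathbf g=0$. The pairs $(\eta\mathbf g,\eta^{-1})$ are then feasible and have MSE $m+\nu\eta^{-2}$, so the infimum is still $m$. If $\nu=0$, they all attain it. If $\nu>0$, attainment would force $|c|^2P_r=0$ by the preceding argument, so no finite $\eta$ is optimal. The hypothesis of Theorem 2 therefore cannot be dropped.

## IV. PER-RELAY POWER CONSTRAINTS

Identity (7) applies to (3) once suitable $\gamma_k$ are found, and we obtain them by maximizing $m$. Merging several constraints into a weighted one is a known device; see [11] and [1, Section IV-B]. The weight-shifting step below is familiar from optimal experimental design [12].

**Theorem 4 ([1, Theorem 8]):** Suppose that $\mathbf b\ne\mathbf 0$ and $\nu>0$. There exist $\gamma_k\ge0$ with $\sum_k\gamma_kP_k=\nu$, and $\eta_o>0$, such that the following hold for every $\phi$.

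1) The vector $\mathbf f^\star=\eta_oe^{j\phi}(\mathbf\Phi+\mathbf\Gamma)^\dagger\mathbf b$ satisfies (3), and $\eta_o$ is the unique positive scale for which

$$
\gamma_k(P_k-\|\mathbf f_k^\star\|^2)=0,\qquad 1\le k\le M.\tag{14}
$$

2) With $c_o=\eta_o^{-1}e^{-j\phi}$, the pair $(\mathbf f^\star,c_o)$ minimizes the MSE under (3). The minimum is $\mathrm{tr}(\mathbf R_s)-\mathbf b^H(\mathbf\Phi+\mathbf\Gamma)^\dagger\mathbf b$.

*Proof:* Let $\sigma_i$ be the positive eigenvalues of $\mathbf S_k$, with eigenprojections $\mathbf\Pi_i$. Since $\mathcal R(\mathbf T_k)\subseteq\mathcal R(\mathbf S_k)$,

$$
(\mathbf S_k+\gamma_k\mathbf I)^\dagger\mathbf T_k=\sum_i(\sigma_i+\gamma_k)^{-1}\mathbf\Pi_i\mathbf T_k.
$$

By (8), $\mathbf g$ and $m$ are thus continuous in $\boldsymbol\gamma\ge\mathbf 0$. Choose $\boldsymbol\gamma$ to maximize $m$ on the compact simplex $\{\boldsymbol\gamma\ge\mathbf 0:\sum_k\gamma_kP_k=\nu\}$.

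Mark the quantities at another point of the simplex by primes. Because $\mathbf b=\mathbf\Psi\mathbf g=\mathbf\Psi'\mathbf g'$ and $\mathbf b^H\mathbf g'$ is real,

$$
0\ge m'-m=\mathbf g'^H(\mathbf\Psi'-\mathbf\Psi)\mathbf g=\sum_k(\gamma_k'-\gamma_k)\,\mathbf g_k'^H\mathbf g_k.
$$

If $\gamma_k>0$ and $l\ne k$, decrease $\gamma_k$ by $t/P_k$ and increase $\gamma_l$ by $t/P_l$. Dividing by $t$ and letting $t\downarrow0$ gives $\|\mathbf g_l\|^2/P_l\le\|\mathbf g_k\|^2/P_k$. Hence every $k$ with $\gamma_k>0$ attains

$$
\eta_o^{-2}\triangleq\max_l\|\mathbf g_l\|^2/P_l,
$$

which is positive since $\mathbf\Psi\mathbf g=\mathbf b\ne\mathbf 0$. This proves (3) and (14) for $\mathbf f^\star$. Some $\gamma_k$ is positive, so (14) determines $\eta_o$.

Finally, (7) now reads

$$
\mathrm{MSE}(\mathbf f,c)=m+\|c\mathbf f-\mathbf g\|_{\mathbf\Psi}^2+|c|^2\sum_k\gamma_k(P_k-\|\mathbf f_k\|^2).\tag{15}
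$$

The last two terms are nonnegative under (3) and vanish at $(\mathbf f^\star,c_o)$. ∎

By (15), the Lagrangian for $c_o\mathbf Q$ has infimum $m$ at $\lambda_k^\star=\gamma_k\eta_o^{-2}$, so these multipliers are dual optimal.

Both hypotheses are necessary for the statement. If $\nu=0$, all $\gamma_k$ vanish and (14) does not determine $\eta_o$. If $\nu>0$ and $\mathbf b=\mathbf 0$, then (14) cannot hold.

## V. COMPARISON WITH PREVIOUS PROOFS

The table shows what replaces each part of the original proof of Theorem 2.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Singular linear system | Unboundedness argument and null space dimension count (Theorems 1 and 4, Propositions 2 and 3) | Chain (9) |
| Optimal relaying matrices | Strong duality and KKT conditions | Identity (10) |
| Optimal factor and multiplier | Two regimes for $\eta$, an implicit multiplier, and differentiation of a pseudo-inverse as in Appendix B | Identity (10) |
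| Formulas involving $\mathbf\Sigma$ | Substitution by cases and a minimum-norm check (Appendix A) | Elimination using $\mathbf z$ |

One could also adapt the substitution method of [5]–[7] to this model. In the form used in [7], it eliminates the gain through the power equality, solves a quadratic problem, and transforms back. Reaching Theorem 2 that way requires four additions: passing from the inequality (2) to an equality, solving a singular system, recovering the multiplier, and justifying a singular Woodbury formula. Keeping the unused power in (10) removes the first and makes the multiplier a visible coefficient. The second and fourth both follow from (9).

## VI. CONCLUSION

For an equalizer fixed up to a complex factor, the MSE of a non-regenerative multi-relay link is a constant, plus a square, plus a multiple of the unused power. This identity proves the weighted sum power theorem of Zhao and Champagne wherever its formula is defined, including for zero weights and rank-deficient channels. Maximizing the constant over a simplex gives their per-relay theorem when $\mathbf b\ne\mathbf 0$ and $\nu>0$.
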